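# The Basin of Attraction and Convergence Rate of EM for Gaussian Mixtures at Arbitrary Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation–maximization (EM) algorithm is analyzed for mixtures of $k$ Gaussians in $\mathbb R^d$ with identity covariance, unknown weights, and unknown means at mutual distance at least $\Delta$. Existing quantitative guarantees for general $k$ require $\Delta$ to grow at least like $\sqrt{\log k}$. This requirement is removed. For every $\Delta>0$, EM is shown to converge linearly near the true parameters, with a basin radius and a spectral gap that are bounded below independently of $k$. For fixed $d$, $\Delta$ and weight ratio, $O(k\log k)$ samples suffice. For equal weights and $d\le k$, the worst-case local convergence time is shown to be polynomial in $k$ exactly when $\Delta=\Omega(\min\{d,\log k\}/\sqrt{\log k})$. On the line, the worst-case spectral gap is found to be $(8\pi^2+o(1))\Delta^{-2}e^{-4\pi^2/\Delta^2}$. In each fixed dimension $d\ge2$, the worst-case basin radius is found to be $\exp(-\Theta(\Delta^{-2}))$. The main tools are band-limited minorants of the Gaussian spectrum and a dimension-free lower bound on the Fisher information.

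## 1 Introduction

### 1.1 Problem Formulation

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. Consider $n$ independent samples from
$$p=\sum_{j=1}^k w_j\phi_j,\qquad \phi_j(x)=\phi(x-\mu_j),\qquad k\ge2 .$$
The means are *$\Delta$-separated*, that is, $|\mu_j-\mu_l|\ge\Delta$ for $j\ne l$. The weights are positive, sum to one, and have ratio $\kappa=w_{\max}/w_{\min}$.

We describe a candidate $p_\theta=\sum_j\tilde w_j\phi(\cdot-\tilde\mu_j)$ by its errors
$$\theta_j=\big(\tilde w_j/w_j-1,\ \tilde\mu_j-\mu_j\big)\in\mathbb R^{1+d},$$
so that the truth is $\theta=0$. Let $P[\cdot]$ denote the sample average. In the population case, written $n=\infty$, it denotes the expectation under $p$. The EM map $\mathcal E$ computes the responsibilities $\tilde r_j=\tilde w_j\phi(\cdot-\tilde\mu_j)/p_\theta$ and sets
$$\tilde w_j\leftarrow P[\tilde r_j],\qquad \tilde\mu_j\leftarrow P[\tilde r_j\,x]/P[\tilde r_j].$$
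Its fixed points are the stationary points of
$$\ell(\theta)=-P[\log p_\theta]+\sum_j\tilde w_j .$$
We allow unnormalized candidate weights. EM always returns normalized weights, and for these $\ell$ is the negative log-likelihood plus one.

We ask how accurately each component must be initialized for EM to find the truth, and how fast it then converges. In particular, must the separation grow with $k$ to keep these quantities under control?

### 1.2 Related Work

The classical theory gives local linear convergence and identifies the rate with the fraction of missing information [5, 18]. It does not bound the rate or the neighborhood in terms of $k$, $d$ and $\Delta$. Quantitative local and global results exist for two symmetric components [1, 4, 22]. With three or more components the likelihood can have bad local maxima [8], so a condition on the initialization is needed.

For general $k$, Yan, Yin and Sarkar [23] and Zhao, Li and Sun [25] proved local convergence at separation $\sqrt{\min\{d,k\}}$ times logarithmic factors that grow with $k$. Kwon and Caramanis [12] reduced the requirement to a large constant times $\sqrt{\log k}$. Segol and Nadler [20] enlarged the basin to nearly half the separation. These are the closest results to ours. In their regime most samples can be assigned to the correct component, and the Jacobian of EM is small. Recent work on over-parameterized fits [21, 24] concerns a different setting.

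Other algorithms work at smaller separation. Regev and Vijayaraghavan [19] handle separation $C\sqrt d$ in fixed dimension, and show that order $\sqrt{\log k}$ is necessary for polynomial sample complexity when $d=\Omega(\log k)$. For $d=O(\log k/\log\log k)$, Qiao et al. [16] locate the threshold at $d/\sqrt{\log k}$, up to a doubly logarithmic factor. To our knowledge, no quantitative guarantee for EM with general $k$ was available below $\sqrt{\log k}$, even on the line.

Band-limited minorants give lower bounds for exponential sums that do not depend on the number of terms. The method goes back to Ingham [7]. Multivariate versions appear in [10, 11], and applications to super-resolution in [2, 14]. Hockmann [6] applies it to Fisher information matrices. Kalra, Ferreira Da Costa and Lee [9] use Beurling–Selberg approximations of a power spectrum, together with a Hessian perturbation bound, to obtain a Euclidean ball of convexity for least-squares spike deconvolution. Our Lemma 7 uses the minorant technique of these works, and our convexity proof takes the same two steps as [9].

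### 1.3 Contributions

1. **Convergence at Every Separation.** For fixed $d$, $\Delta$ and $\kappa$, all components may be initialized with a constant error simultaneously. EM then converges at a constant rate using $O(k\log k)$ samples, without sample splitting (Theorems 2 and 3).

2. **The Threshold for Polynomial Convergence.** We bound the Fisher information in every dimension (Theorem 1). For equal weights and $d\le k$, the critical separation for local EM is $\min\{d,\log k\}/\sqrt{\log k}$, with no logarithmic gap (Corollary 5).

3. **The Worst-Case Rate and Basin.** We determine the slowest rate on the line, including its leading constant, and its exponent up to an absolute factor in every dimension (Theorem 4). A spurious fixed point shows that the dependence of our radius on $\Delta$ is unavoidable when $d\ge2$ (Theorem 6).

### 1.4 Mathematical Notation

The letters $C,c$ denote positive absolute constants that may change between occurrences. The Euclidean norm is $|\cdot|$. For a block vector $v=(v_1,\dots,v_k)$ with $v_j=(a_j,b_j)\in\mathbb R\times\mathbb R^d$, put
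$$\|v\|_\infty=\max_j|v_j|,\qquad \|v\|_w^2=\sum_jw_j|v_j|^2,\qquad \mathcal N(\varrho)=\{v:\|v\|_\infty\le\varrho\}.$$
The inner product of $\|\cdot\|_w$ is $\langle\cdot,\cdot\rangle_w$, and $\mathbf e$ is the vector whose blocks all equal $(1,0)$. We write
$$s_j(x)=(1,x-\mu_j),\qquad r_j=w_j\phi_j/p,\qquad t_{jl}=|\mu_j-\mu_l| .$$
The Fourier transform is $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega\cdot x}dx$. The symbols $g,g'$ denote independent standard Gaussian vectors.

### 1.5 Organization of the paper

Section 2 states the results. Section 3 proves two lower bounds on the Fisher information, and Section 4 derives the theorems. Section 5 discusses limitations. The appendices contain two quoted inequalities and the supporting estimates.

## 2 Main Results

The derivative of $p_\theta$ at the truth in direction $v$ is $f_v=\sum_jw_j(v_j\cdot s_j)\phi_j$. Define
$$\lambda=\min_{v\ne0}\ \frac1{\|v\|_w^2}\int\frac{f_v^2}{p}.$$
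This is the smallest ratio between the Fisher information of an unlabeled sample and that of a labeled sample. The Jacobian of population EM at the truth has spectral radius $1-\lambda$ (Section 4.2), so we call $\lambda$ the *spectral gap*.

Our bounds are expressed through
$$D=\min\{d,\ \log(k+d+\Delta^{-1})\},\qquad \Lambda=D+\frac{D^2}{\Delta^2},\qquad \Xi=\kappa e^{\Lambda},\qquad N=\min\{k\,\Xi,\ \Xi^d\}.$$
We have $N\ge\Xi\ge\max\{e,d,\kappa,\Delta^{-1}\}$. Also $N\le(\kappa e^{d+d^2/\Delta^2})^d$, a bound that does not involve $k$.

### 2.1 Local Geometry of the Likelihood

**Theorem 1 (Spectral gap).** *Every $\Delta$-separated mixture satisfies $\lambda\ge\kappa^{-1}e^{-C\Lambda}$. If $\Delta^2\le d$, then also*
$$\lambda\ \ge\ \kappa^{-1}\exp\Big(-\frac{2(d+2)(d+6)}{\Delta^2}-\frac{\Delta^2}8\Big).\tag{1}$$

**Theorem 2 (Convexity and estimation error).** *There are absolute constants $c_1,c_2,c_3$ with the following property. Let $\varrho=N^{-c_1}$, $\delta\in(0,1)$ and $n\ge N^{c_2}k\log(3k/\delta)$. With probability at least $1-\delta$,*
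$$\tfrac\lambda2\|v\|_w^2\le v^{\mathsf T}\nabla^2\ell(\theta)\,v\le2\|v\|_w^2\qquad\text{for all }\theta\in\mathcal N(\varrho)\text{ and all }v,$$
*and $\ell$ has exactly one stationary point $\hat\theta$ in $\mathcal N(\varrho)$, which satisfies*
$$\|\hat\theta\|_\infty\le N^{c_3}\sqrt{k\log(3k/\delta)/n}.$$
*For $n=\infty$ these statements hold deterministically, with $\hat\theta=0$.*

Theorem 1 is proved in Section 4.1 and Theorem 2 in Section 4.3.

**Interpretation.** When $\Delta$ is small, each component may overlap many others, and no sample can be labeled reliably. The number of components nevertheless has no effect on the bound (1). The region $\mathcal N(\varrho)$ is a product of $k$ balls, so its Euclidean diameter grows like $\sqrt k$. The sample size $k\log k$ has the order needed for every component to contribute a sample.

### 2.2 Local Convergence Analysis of EM

**Theorem 3 (Linear convergence).** *On the event of Theorem 2, the iterates $\theta^{t+1}=\mathcal E(\theta^t)$ from any $\theta^0\in\mathcal N(\varrho)$ satisfy*
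$$\|\theta^t-\hat\theta\|_\infty\le N^{c_3}(1-\lambda/2)^t\,\|\theta^0-\hat\theta\|_\infty\qquad(t\ge0).$$

Section 4.3 contains the proof. Accuracy $\varepsilon$ relative to $\hat\theta$ is reached after $O(\lambda^{-1}\log(N/\varepsilon))$ iterations, and this number is bounded independently of $k$.

### 2.3 Worst-Case Analysis

**Theorem 4 (Slowest mixtures).**

*(a) Let $\lambda^*(\Delta)$ be the infimum of $\lambda$ over all $k$ and all equal-weight $\Delta$-separated mixtures on $\mathbb R$. As $\Delta\to0$,*
$$\lambda^*(\Delta)=\big(1+O(\Delta^2)\big)\,\frac{8\pi^2}{\Delta^2}\,e^{-4\pi^2/\Delta^2}.$$

*(b) Let $m\le d$ be a positive integer with $\Delta^2\le m/2400$ and $k\ge(m/\Delta^2)^m$. Some equal-weight $\Delta$-separated mixture with $k$ components has $\lambda\le\exp(-m^2/(1200\Delta^2))$.*

Taking $m=d$ and comparing with (1), the worst case over $k$ has $\log(1/\lambda)=\Theta(d^2/\Delta^2)$ whenever $\Delta^2\le d/2400$.

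**Corollary 5 (Critical separation).** *Let $k\to\infty$ with equal weights and $d\le k$. Put $\Delta_c=\min\{d,\log k\}/\sqrt{\log k}$.*

*(a) If $\Delta/\Delta_c$ is bounded below by any positive constant, then $N$, $1/\varrho$ and $1/\lambda$ are at most $k^{O(1)}$.*

*(b) If $\Delta/\Delta_c\to0$, there are $\Delta$-separated mixtures with $1/\lambda=k^{\omega(1)}$.*

**Theorem 6 (A nearby spurious fixed point).** *Let $d\ge2$ and let $\Delta$ be below a small absolute constant. There is an equal-weight $\Delta$-separated mixture for which population EM has a fixed point $\theta$ with $p_\theta\ne p$ and $\|\theta\|_\infty\le e^{-c/\Delta^2}$.*

These statements are proved in Sections 4.4 and 4.5. By Theorems 3 and 6, for equal weights and fixed $d\ge2$, the largest radius from which population EM always finds the truth is $\exp(-\Theta(\Delta^{-2}))$.

## 3 Key Technical Lemmas about Conditioning of the Fisher Information

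The first lemma replaces the Gaussian spectrum by a band-limited minorant, under which distinct components are exactly orthogonal.

**Lemma 7.** *Let $\chi\in H^2(\mathbb R^d)$ be real, radial, nonzero and supported in $\{|x|\le\Delta/2\}$, and let $V$ be the volume of this ball. Put $m_i=(2\pi)^{-d}\int|\omega|^{2i}\hat\chi^2$ and $R^2=m_2/m_1$. If $A>0$ satisfies*
$$e^{-|\omega|^2}\ge A\,(1+R^2-|\omega|^2)\,\hat\chi(\omega)^2\qquad\text{for all }\omega,\tag{2}$$
*then*
$$\lambda\ge\kappa^{-1}e^{-\Delta^2/8}\,AV\,\min\{(1+R^2)m_0-m_1,\ m_1/d\}.$$

*Proof.* We have $f_v=\sum_jw_j(a_j-b_j\cdot\nabla)\phi(\cdot-\mu_j)$. Let $u$ be the same sum with $\chi$ in place of $\phi$. Since $\hat\phi^2=e^{-|\omega|^2}$, Plancherel's theorem and (2) give
$$\|f_v\|_2^2\ge A\big[(1+R^2)\|u\|_2^2-\|\nabla u\|_2^2\big].$$
The summands of $u$ lie in $H^1$, and their supports meet only in null sets. Radial symmetry gives
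$$\|(a-b\cdot\nabla)\chi\|_2^2=a^2m_0+|b|^2\frac{m_1}d,\qquad \|\nabla(a-b\cdot\nabla)\chi\|_2^2=a^2m_1+|b|^2\frac{m_2}d .$$
Using $(1+R^2)m_1-m_2=m_1$, we obtain
$$\|f_v\|_2^2\ge A\sum_jw_j^2\Big[\big((1+R^2)m_0-m_1\big)a_j^2+\frac{m_1}d|b_j|^2\Big].$$
The coefficient of $a_j^2$ in the bracket is at least $m_0$, because $m_1^2\le m_0m_2$.

By Jensen's inequality, the average of $\phi$ over the ball of radius $\Delta/2$ around a point $z$ is at least $e^{-\Delta^2/8}\phi(z)$. The balls around the points $x-\mu_j$ have disjoint interiors, so $p(x)\le w_{\max}e^{\Delta^2/8}/V$. The claim follows from $\int f_v^2/p\ge\|f_v\|_2^2/\sup p$. ∎

In high dimension this bound deteriorates. The second lemma controls the Fourier transform on a much smaller ball, and converts that control into information about the distances between the means.

**Lemma 8.** *Let $K=k+d+\Delta^{-1}$, $L=\log K$ and $\Lambda'=L+L^2/\Delta^2$. For every $v$,*
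$$\|f_v\|_{L^1}\ge e^{-C\Lambda'}\max_jw_j|v_j| .$$

*Proof.* Normalize so that the maximum equals $1$ and is attained at $j=1$, and translate so that $\mu_1=0$. Let $R^2=C_0\Lambda'$, where $C_0$ is a large absolute constant. Since $\log K\le R^2/C_0$, any fixed power of $KR$ is at most $e^{R^2/1000}$ once $C_0$ is large.

Suppose, for a contradiction, that $\|f_v\|_{L^1}\le e^{-5R^2}$. Define the functional
$$\nu(H)=\sum_jw_j\big(a_jH(\mu_j)+b_j\cdot\nabla H(\mu_j)\big).$$
Then $\nu(\phi*h)=\int f_vh$ for bounded $h$. Write $e_\omega(y)=e^{\mathrm i\omega\cdot y}$.

*Step 1: removing distant components.* Call $j$ *far* if $|\mu_j|>R$, and *near* otherwise. Set
$$W=\{x:\ x\cdot\mu_j\le R|\mu_j|/2\ \text{ for all far }j\},\qquad \psi(y)=\Pr(y+\sqrt2g\in W).$$
Gaussian tail bounds give $\psi(\mu_j)\le e^{-R^2/16}$ for far $j$, and $1-\psi(0)\le ke^{-R^2/16}$. From $\nabla\psi(y)=\mathbb E[g\,1_W(y+\sqrt2g)]/\sqrt2$ and Cauchy–Schwarz, we get $|\nabla\psi|^2\le\min\{\psi,1-\psi\}$.

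By the product rule, $\nu(\psi H)=\sum_j(a_j'H(\mu_j)+b_j'\cdot\nabla H(\mu_j))$, where
$$a_j'=w_j\big(a_j\psi(\mu_j)+b_j\cdot\nabla\psi(\mu_j)\big),\qquad b_j'=w_j\psi(\mu_j)b_j .$$
Thus $|a_j'|\le2$ and $|b_j'|\le1$. For far $j$, both bounds improve by a factor $e^{-R^2/32}$. Also $|(a_1',b_1')|\ge1/2$.

The vectors $g+g'$ and $g-g'$ are independent, a fact also used in data fission [13]. Consequently $\psi e_\omega=\phi*h$ for
$$h(x)=e^{|\omega|^2}\,\mathbb E\big[1_W(x+g')\,e^{\mathrm i\omega\cdot(x-g')}\big].$$
For $|\omega|\le2R$ this gives $|\nu(\psi e_\omega)|\le e^{4R^2}\|f_v\|_{L^1}\le e^{-R^2}$. Let $\nu'(H)$ be the part of $\nu(\psi H)$ that comes from near indices, and put $\varepsilon=e^{-R^2/80}$. Then
$$|\nu'(e_\omega)|\le e^{-R^2}+k(2+2R)e^{-R^2/32}\le\varepsilon^2\qquad(|\omega|\le2R).$$

*Step 2: from linear to quadratic phases.* In $\nu'$, replace each $b_j'\cdot\nabla H(\mu_j)$ by
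$$\frac{H(\mu_j+\varepsilon b_j')-H(\mu_j-\varepsilon b_j')}{2\varepsilon}.$$
The result is a functional $\nu''(H)=\sum_l\beta_lH(y_l)$ with at most $3k$ terms, $|\beta_l|\le1/\varepsilon$ and $|y_l|\le R+1$. By Taylor's theorem,
$$|\nu''(H)-\nu'(H)|\le k\varepsilon^2\sup_{|y|\le R+1}\|\nabla^3H(y)\|,\tag{3}$$
where the norm is the largest third derivative along a unit vector. In particular, $|\nu''(e_\omega)|\le9kR^3\varepsilon^2$ for $|\omega|\le2R$.

Choose a unit vector $\xi$ with $\xi\cdot b_1'=|b_1'|$. For real $|t|\le1/2$, consider the matrix $Q_{lm}=\beta_le^{\mathrm i\xi\cdot y_l}e^{\mathrm it\,y_l\cdot y_m}$. Its square is
$$(Q^2)_{lm}=\beta_le^{\mathrm i\xi\cdot y_l}\,\nu''\big(e_{\xi+t(y_l+y_m)}\big).$$
These frequencies have norm at most $R+2\le2R$, so the entries of $Q^2$ have modulus at most $9kR^3\varepsilon$. Every eigenvalue of $Q$ therefore has modulus at most $(27k^2R^3\varepsilon)^{1/2}$.

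The trace of $Q$ equals $\nu''(e^{\mathrm i\xi\cdot y+\mathrm it|y|^2})$. Summing the eigenvalues and using (3), we find that the entire function
$$\Phi(z)=\nu'\big(e^{\mathrm i\xi\cdot y-z|y|^2}\big)=\sum_{j\text{ near}}\big(a_j'+b_j'\cdot(\mathrm i\xi-2z\mu_j)\big)e^{\mathrm i\xi\cdot\mu_j-z|\mu_j|^2}$$
satisfies
$$|\Phi(\mathrm it)|\le Ck^2R^3\sqrt\varepsilon\le e^{-R^2/200}\qquad(|t|\le1/2).\tag{4}$$

*Step 3: analytic continuation.* On $\operatorname{Re}z\ge0$ we have $|\Phi(z)|\le5kR\,|1+z|$. Let $z_0=1+10L/\Delta^2$. The term $j=1$ of $\Phi(z_0)$ is $a_1'+\mathrm i|b_1'|$, which has modulus at least $1/2$.

For any other $j$, put $u=z_0|\mu_j|^2\ge10L$. The corresponding term has modulus at most
$$(3+2u/\Delta)e^{-u}\le3Ke^{-u/2}\le3K^{-4}.$$
Since $K\ge\max\{k,3\}$, it follows that $|\Phi(z_0)|\ge1/4$.

Apply Lemma 12 to $\Phi(z)/(5kR(1+z))$. By (4) and $z_0\le10\Lambda'/L$,
$$20kR(1+z_0)\ge\exp\Big(\frac{R^2}{800z_0}\Big)\ge K^{C_0/8000}.$$
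The left side is at most $C\sqrt{C_0}\,K^6$. This is a contradiction when $C_0$ is large. ∎

## 4 Proof of Main Results

We first deduce the spectral gap. We then construct a norm, comparable to $\|\cdot\|_\infty$ uniformly in $k$, in which EM is a contraction. The worst-case examples come last.

### 4.1 Proof of Theorem 1

Suppose first that $\Delta^2\le d$. Take $\chi(x)=(1-|2x/\Delta|^2)_+^2$ in Lemma 7. For $x$ uniform in the unit ball, $\mathbb E|x|^{2i}=d/(d+2i)$. Integrating the squares of the gradient and the Laplacian of $\chi$ gives
$$R^2=\frac4{\Delta^2}\cdot\frac{\mathbb E\big((d+2)|x|^2-d\big)^2}{\mathbb E\,|x|^2(1-|x|^2)^2}=\frac{2(d+2)(d+6)}{\Delta^2}.$$
Since $e^u\ge1+u$ and $|\hat\chi|\le\int\chi$, condition (2) holds with $A=e^{-R^2}/(\int\chi)^2$. Cauchy–Schwarz gives $AVm_0\ge e^{-R^2}$.

Moreover, $d\,m_0=-2\int\chi\,x\cdot\nabla\chi\le\Delta\sqrt{m_0m_1}$, so $m_1/d\ge d\,m_0/\Delta^2\ge m_0$. The minimum in Lemma 7 is thus at least $m_0$, which proves (1).

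If $D=d$, apply (1) with separation $\min\{\Delta,\sqrt d\}$ to obtain $\lambda\ge\kappa^{-1}e^{-43\Lambda}$. Otherwise $\Lambda=\Lambda'$ and $k\le e^\Lambda$. Cauchy–Schwarz, Lemma 8 and $w_{\min}\ge1/(\kappa k)$ then give
$$\int\frac{f_v^2}p\ge\|f_v\|_{L^1}^2\ge e^{-C\Lambda}\,\frac{\|v\|_w^2}{\kappa k^2}.$$
Absorbing $k^2$ into the exponential completes the proof. ∎

### 4.2 Linearization of the EM Map

Define two maps that act on each block separately:
$$T(a,b)=\big(\log(1+a)-|b|^2/2,\ b\big),\qquad U(a,b)=(a-1,\ b/a).$$
They satisfy $T(0)=0$ and $U(\mathbf e)=0$, and their derivatives at these points are the identity. Within distance $1/2$ of these points, their second derivatives are bounded by an absolute constant. For a block vector $\eta$, put
$$r_j^\eta=\frac{r_je^{\eta_j\cdot s_j}}{\sum_lr_le^{\eta_l\cdot s_l}},\qquad G_j(\eta)=\frac{P[r_j^\eta s_j]}{w_j}.$$
Since $\tilde w_j\phi(\cdot-\tilde\mu_j)=w_j\phi_je^{T(\theta_j)\cdot s_j}$, we have
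$$\mathcal E=U\circ G\circ T,\qquad \frac{\nabla_j\ell(\theta)}{w_j}=T'(\theta_j)^{\mathsf T}\big(U^{-1}(\theta_j)-G_j(T\theta)\big),\tag{5}$$
where $U^{-1}(a,b)=(1+a)(1,b)$. In particular, stationary points of $\ell$ and fixed points of $\mathcal E$ coincide.

In the population case, $G(0)=\mathbf e$ and $\mathcal E'(0)=G'(0)=J$, where
$$J=I-F,\qquad F_{jl}=w_j^{-1}\,\mathbb E_p[r_jr_l\,s_js_l^{\mathsf T}].$$
The matrix $F$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$. By Jensen's inequality,
$$\langle v,Fv\rangle_w=\int\frac{f_v^2}p=\mathbb E_p\Big(\sum_jr_j\,v_j\cdot s_j\Big)^2\le\|v\|_w^2 .$$
Thus $J$ has nonnegative spectrum with largest eigenvalue $1-\lambda$. Since $J\mathbf e=0$, every eigenvector with nonzero eigenvalue is orthogonal to $\mathbf e$ and so preserves the total weight.

Converting this spectral bound directly to $\|\cdot\|_\infty$ would cost a factor $\sqrt k$. We avoid the loss with exponential weights, following Combes and Thomas [3]. The overlap between components is measured by
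$$\Gamma=\sup_x\sum_je^{-|x-\mu_j|^2/64},\qquad \sigma^2=d+\log(\kappa\Gamma).$$
Both $\Gamma$ and $\sigma$ lie in $[1,\Xi^C]$, by Lemma 13(a).

**Lemma 9.** *There are a norm $\|\cdot\|_*$ and a number $M\le N^C$ such that, for all $v$,*
$$\|v\|_\infty\le\|v\|_*\le M\|v\|_\infty,\qquad \|Jv\|_*\le(1-3\lambda/4)\|v\|_* .$$

*Proof.* Let $\gamma=c\lambda/(d\Gamma)$ and define
$$\|v\|_*^2=\max_i\sum_j\frac{w_j}{w_{\min}}\,e^{-2\gamma t_{ij}}|v_j|^2 .$$
The term $j=i$ gives the lower comparison. By Lemma 13(a), the upper comparison holds with
$$M^2=\kappa\min\big\{k,\ 2(1+2d/(\gamma\Delta))^d\big\}.$$
Theorem 1 gives $1/\gamma\le\Xi^C$, and hence $M\le N^C$.

The symmetric matrix $\tilde J_{jl}=\sqrt{w_j/w_l}\,J_{jl}$ has spectral norm $1-\lambda$. By Lemma 13(b), its off-diagonal blocks have norm at most $Cd\,e^{-t_{jl}^2/16}$. Fix $i$, and let $E$ multiply block $j$ by $e^{-\gamma t_{ij}}$. Since $|t_{ij}-t_{il}|\le t_{jl}$, the blocks of $E\tilde JE^{-1}-\tilde J$ have norm at most
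$$Cd\,(e^{\gamma t_{jl}}-1)e^{-t_{jl}^2/16}\le C\gamma d\,e^{-t_{jl}^2/64}.$$
Schur's test bounds the norm of this difference by $C\gamma d\Gamma\le\lambda/4$, provided $c$ is small. Hence $\|E\tilde JE^{-1}\|\le1-3\lambda/4$. This is the required contraction for the $i$th sum in $\|\cdot\|_*$, and we take the maximum over $i$. ∎

**Lemma 10.** *Let $0<\rho\le1/\sigma$ and suppose $\varepsilon_n:=\sqrt{\kappa k\log(3k/\delta)/n}\le1$. With probability at least $1-\delta$,*
$$\|G(0)-\mathbf e\|_\infty\le C\sigma^2\varepsilon_n,\qquad \sup_{\eta\in\mathcal N(\rho)}\|G'(\eta)-J\|_{\infty\to\infty}\le C\sigma^3\rho+C\kappa\Gamma\sigma^2\varepsilon_n .$$
*For $n=\infty$ the same bounds hold with $\varepsilon_n=0$.*

We defer the proof to Appendix C.

### 4.3 Proof of Theorem 2 and Theorem 3

Let $\rho=N^{-C_1}$, with $C_1$ a large absolute constant, and work on the event of Lemma 10. The constant $c_2$ is chosen last, so $\varepsilon_n$ can be made smaller than any fixed power of $1/N$. The exponents $C$ below do not depend on $C_1$ or $c_2$.

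Let $\theta\in\mathcal N(\rho/2)$, so that $T\theta\in\mathcal N(\rho)$. Lemma 9 gives $\|J\|_{\infty\to\infty}\le M$. Integrating $G'$ along a segment yields
$$\|G(T\theta)-\mathbf e\|_\infty\le N^C(\rho+\varepsilon_n).\tag{6}$$
The chain rule in (5) now gives
$$\|\mathcal E'(\theta)-J\|_{\infty\to\infty}\le N^C(\rho+\varepsilon_n)\le\frac\lambda{4M},$$
where the last inequality uses $1/\lambda\le N^C$ and holds for large $C_1$ and $c_2$.

By Lemma 9, $\mathcal E$ is therefore $(1-\lambda/2)$-Lipschitz in $\|\cdot\|_*$ on the convex set
$$\mathcal B=\{\theta:\|\theta\|_*\le\rho/2\}\subset\mathcal N(\rho/2).$$
Also $\|\mathcal E(0)\|_*\le CM\sigma^2\varepsilon_n\le\lambda\rho/4$, so $\mathcal E$ maps $\mathcal B$ into itself. Banach's theorem gives a unique fixed point $\hat\theta\in\mathcal B$, and for $\theta^0\in\mathcal B$,
$$\|\hat\theta\|_*\le\frac2\lambda\|\mathcal E(0)\|_*\le N^C\varepsilon_n,\qquad \|\theta^t-\hat\theta\|_*\le(1-\lambda/2)^t\|\theta^0-\hat\theta\|_* .$$

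Choose $c_1$ so that $\varrho\le\rho/(2M)$. Then $\mathcal N(\varrho)\subset\mathcal B$, and $\hat\theta\in\mathcal N(\varrho)$ for large $c_2$. Comparing the two norms proves Theorem 3 and the assertions about $\hat\theta$ in Theorem 2.

It remains to bound the Hessian. Differentiate the second identity in (5), and use (6) and Lemma 10. For $\theta\in\mathcal N(\rho/2)$, the matrix with blocks $w_j^{-1}\nabla^2_{jl}\ell(\theta)$ equals $F+Z$, where
$$\|Z\|_{\infty\to\infty}\le N^C(\rho+\varepsilon_n)\le\lambda/2 .$$
The matrix $Z$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$, and its eigenvalues are bounded in modulus by any operator norm. Hence $|\langle v,Zv\rangle_w|\le\frac\lambda2\|v\|_w^2$. Since the spectrum of $F$ lies in $[\lambda,1]$, the Hessian bounds follow. ∎

### 4.4 Proof of Theorem 4 and Corollary 5

*Lower bound in Theorem 4(a).* Apply Lemma 7 with $\chi(x)=\cos^2(\pi x/\Delta)$ on $[-\Delta/2,\Delta/2]$. Direct integration gives
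$$R=\frac{2\pi}\Delta,\quad m_0=\frac{3\Delta}8,\quad m_1=\frac{R^2\Delta}8,\quad \hat\chi(\pm R)=\frac\Delta4,\quad |\hat\chi|\le\frac\Delta2,\quad |\hat\chi'|\le\frac{\Delta^2}4 .$$
We claim that, with $u=R^2-\omega^2$,
$$(1+u)e^{-u}\hat\chi(\omega)^2\le(\Delta/4)^2(1+3\Delta/R)^2 .$$
For $u\le-1$ the left side is nonpositive. For $u\ge3$ we have $(1+u)e^{-u}\le1/4$. In the remaining range, $(1+u)e^{-u}\le1$ and $\big||\omega|-R\big|\le3/R$, so the bound on $\hat\chi'$ applies.

Thus (2) holds with $A=16\Delta^{-2}e^{-R^2}(1+3\Delta/R)^{-2}$. Here $V=\Delta$, and the minimum in Lemma 7 equals $m_1$. Therefore
$$\lambda\ge2R^2e^{-R^2}\,e^{-\Delta^2/8}(1+3\Delta/R)^{-2}=\big(1-O(\Delta^2)\big)\,2R^2e^{-R^2}.$$

*Upper bound in Theorem 4(a).* Take $\mu_j=j\Delta$ and $v_j=(0,1)$ for all $j$. Then $f_v=-p'$, so
$$\lambda\le\frac1k\sum_j\mathbb E\big[(p'/p)^2(\mu_j+g)\big].$$
Let $\bar p(x)=\sum_{j\in\mathbb Z}\phi(x-j\Delta)$. As $\min\{j,k-j\}\to\infty$, the integrand tends pointwise to $(\bar p'/\bar p)^2(g)$. By Lemma 13(c), it is at most $C(\sigma+|g|)^2$, and $\sigma$ is bounded independently of $k$. Dominated convergence gives $\lambda^*(\Delta)\le\int_0^\Delta(\bar p')^2/\bar p$.

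By Poisson summation, $\Delta\,\bar p(x)=1+2\sum_{m\ge1}e^{-m^2R^2/2}\cos(mRx)$. The integral is therefore $2R^2e^{-R^2}(1+O(e^{-R^2/2}))$, as required.

*Theorem 4(b).* We use moment matching, as in the lower bounds of [16, 19]. Put
$$t=\lfloor m^2/(300\Delta^2)\rfloor\ge8m,\qquad R=6t\Delta/m,$$
so that $R^2\le t/e^2$. In the ball of radius $R$ in $\mathbb R^m$, a maximal $\Delta$-separated set containing the origin has at least $(R/\Delta)^m=(6t/m)^m$ points. Moreover,
$$k_0:=\binom{t+m}m+1\le(2et/m)^m+1\le(6t/m)^m\le\min\{e^{t/2},k\}.$$
Use $k_0$ of these points as means, including the origin. Place the other $k-k_0$ means anywhere that preserves the separation.

By counting dimensions, there is a nonzero $a\in\mathbb R^{k_0}$ with $\sum_ja_jH(\mu_j)=0$ for every polynomial $H$ of degree at most $t$. Set $v_j=(a_j,0)$ on these components and $v_j=0$ elsewhere. We have $p\ge\phi/k$ and
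$$\int\frac{\phi(x-\mu)\phi(x-\mu')}{\phi(x)}\,dx=e^{\mu\cdot\mu'}.\tag{7}$$
Consequently,
$$\int\frac{f_v^2}p\le\frac1k\sum_{q>t}\sum_{j,l}a_ja_l\frac{(\mu_j\cdot\mu_l)^q}{q!}\le k_0\|v\|_w^2\sum_{q>t}\Big(\frac{eR^2}q\Big)^q\le e^{-t/2}\|v\|_w^2 .$$
Finally, $t\ge m^2/(600\Delta^2)$. ∎

*Corollary 5.* In case (a), $D=O(\min\{d,\log k\})$ and hence $\Lambda=O(\log k)$. The claim follows from Theorem 1 and the definitions of $N$ and $\varrho$.

For (b), fix $B\ge2$. Choose $y_0\ge1$ such that $1200By\le e^y$ for all $y\ge y_0$. For large $k$, put
$$m=\min\{d,\lfloor(\log k)/y_0\rfloor\},\qquad \Delta'=m/\sqrt{1200B\log k}.$$
With $y=(\log k)/m\ge y_0$, we have $m/\Delta'^2=1200By\in[2400,e^y]$. Theorem 4(b) therefore gives a $\Delta'$-separated mixture with $\lambda\le k^{-B}$. The ratio $\Delta'/\Delta_c$ is bounded below in terms of $B$, so $\Delta'\ge\Delta$ for large $k$. Since $B$ is arbitrary, the claim follows. ∎

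### 4.5 Proof of Theorem 6

We place the means on a circle with a small alternating radial displacement. Reversing the displacement barely changes the density, and this creates a second stationary point.

Identify the first two coordinates with $\mathbb C$, and set
$$q=\lfloor1/(100\Delta^2)\rfloor,\qquad R=q\Delta,\qquad \varepsilon=e^{-q/20},\qquad \zeta=e^{\mathrm i\pi/q}.$$
For small $\Delta$ we have $1\le R^2\le q/100$. Consider mixtures with $2q$ components and parameters $(\alpha,z_0,z_1)$:

- For even $j$, the weight is $\alpha/q$ and the mean is $\sqrt{R^2+\varepsilon z_0}\,\zeta^j$.
- For odd $j$, the weight is $(1-\alpha)/q$ and the mean is $\sqrt{R^2+\varepsilon z_1}\,\zeta^j$.

Let the truth $p$ have parameters $(\frac12,1,-1)$. All its radii are at least $R/2$, so its separation is at least $R\sin(\pi/2q)\ge\Delta$. Let $\check p$ have parameters $(\frac12,-1,1)$, the center of the box
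$$\mathcal R=\big\{|2\alpha-1|\le\varepsilon,\ \ |z_0+1|\le\tfrac12,\ \ |z_1-1|\le\tfrac12\big\}.$$

*The center.* The mixing measures of $p$ and $\check p$ are invariant under rotation by $2\pi/q$ and have the same radial law. Their moments of degree below $q$ therefore agree. Both have mean zero, so Jensen's inequality gives $\check p\ge e^{-R^2}\phi$. By (7),
$$\mathrm{KL}(p\,\|\,\check p)\le\int\frac{(p-\check p)^2}{\check p}\le4e^{R^2}\sum_{m\ge q}\frac{(2R^2)^m}{m!}\le e^{-q}.$$

*The boundary.* Let $Z(\mu)=(|\mu|^2-R^2)/\varepsilon$. Under the true mixing measure, $Z$ and $(Z^2-1)^2$ both have mean zero. For a point of $\partial\mathcal R$, put $\tau=\max\{|z_0+1|,|z_1-1|\}$. Under its mixing measure,
$$\mathbb E(Z^2-1)^2\ge\tau^2/4,\qquad |\mathbb EZ|\ge|2\alpha-1|-\tau .$$
If $\tau\ge\varepsilon/2$, the first quantity is at least $\varepsilon^2/16$. Otherwise $|2\alpha-1|=\varepsilon$, and the second is at least $\varepsilon/2$. Hence one of the polynomials $H=\varepsilon^4(Z^2-1)^2$ and $H=\varepsilon Z$ has means that differ by at least $\varepsilon^6/16$.

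Write $H=\phi*h$, where $h$ is a polynomial in two variables of degree at most $8$ with coefficients bounded by $CR^8$. Its second moment under either mixture is at most $CR^{32}$. Cauchy–Schwarz gives
$$\frac{\varepsilon^{12}}{256}\le\Big(\int h\,(p-p_\theta)\Big)^2\le CR^{32}\int(\sqrt p-\sqrt{p_\theta})^2\le CR^{32}\,\mathrm{KL}(p\,\|\,p_\theta).$$
On $\partial\mathcal R$ the divergence is thus at least $cq^{-16}e^{-3q/5}$, which exceeds $e^{-q}$ for large $q$. The minimum of $\ell$ over $\mathcal R$ is therefore attained at an interior point.

*Stationarity.* At this point, both the truth and the candidate are invariant under rotation by $2\pi/q$, under reflection in each line $\mathbb R\zeta^j$, and under negation of the last $d-2$ coordinates. The gradient of $\ell$ in each mean is therefore radial. Its radial component and the derivative in the corresponding weight depend only on the parity of $j$.

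Stationarity in $z_0$ and $z_1$ makes all gradients in the means vanish. Stationarity in $\alpha$ makes the weight derivatives $1-P[\tilde r_j]/\tilde w_j$ equal to each other. Their $\tilde w$-weighted sum is zero, so they vanish too.

This point is thus a fixed point of EM, with $\|\theta\|_\infty\le C\varepsilon\le e^{-c/\Delta^2}$. Since $z_0\le-1/2$, its mixing measure differs from the true one, and so $p_\theta\ne p$. ∎

## 5 Discussion

Local convergence of EM does not require that samples can be assigned to components. Any fixed separation gives a spectral gap that is uniform in $k$. The fast decay of interactions between distant components then turns this gap into a basin of attraction that is also uniform in $k$.

The guarantees are local, and we do not supply an initialization. When $\Delta$ exceeds a large multiple of $\sqrt{\log k}$, the basins in [12, 20] are much larger than ours. For equal weights and $\Delta^2\le d$, our $k$-independent radius is $\exp(-O(d^3/\Delta^2))$. Theorem 6 matches its dependence on $\Delta$ for $d\ge2$, but we have not determined the right dependence on $d$. We also have not shown that the fixed point in Theorem 6 is attracting.

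Mixtures with unequal covariances would need a further argument, since both lemmas of Section 3 use the fact that the components are translates of one density.

## Appendix A. Prior Art on Concentration and Analytic Continuation

**Lemma 11 (Bernstein's inequality in normed spaces [15]).** *Let $Y,Y_1,\dots,Y_n$ be i.i.d. in a finite-dimensional normed space, with $\mathbb E\|Y\|^q\le w\,q!\,b^q$ for all integers $q\ge2$. Put $Z=\|\frac1n\sum_iY_i-\mathbb EY\|$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$Z\le\mathbb EZ+Cb\big(\sqrt{wt/n}+t/n\big).$$

**Lemma 12 (A case of the two-constants theorem [17]).** *Let $\Psi$ be analytic on $\operatorname{Re}z>0$, continuous up to the boundary, and bounded in modulus by $1$. If $|\Psi(\mathrm it)|\le e^{-a}$ for $|t|\le1/2$, where $a>0$, then $|\Psi(z_0)|\le e^{-a/(4z_0)}$ for every real $z_0\ge1$.*

The constant comes from the harmonic measure of the segment at $z_0$, which is $\frac2\pi\arctan\frac1{2z_0}\ge\frac1{4z_0}$.

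## Appendix B. Properties of the Overlap between Components

**Lemma 13.** *Put $S_j(x)=\sigma+|x-\mu_j|$.*

*(a) We have $\Gamma\le e^{C\Lambda}$. For all $i$ and $\gamma>0$, $\sum_je^{-\gamma t_{ij}}\le2(1+4d/(\gamma\Delta))^d$.*

*(b) For $q\in\{1,2\}$ and all $j,l$, $\ \mathbb E_p[r_jr_l|s_j|^q|s_l|^q]\le Cd^q\sqrt{w_jw_l}\,e^{-t_{jl}^2/16}$.*

*(c) If $\|\eta\|_\infty\le1$, then $\sum_lr_l^\eta(x)|s_l(x)|^2\le CS_j(x)^2$ for all $x$ and $j$.*

*Proof.* (a) A ball of radius $t$ contains at most $(1+2t/\Delta)^d\le e^{2dt/\Delta}$ means. Hence
$$\Gamma\le\int_0^\infty e^{-u}e^{16d\sqrt u/\Delta}\,du\le2e^{128d^2/\Delta^2}.$$
This suffices if $D=d$. Otherwise $\Gamma\le k\le e^D$.

Likewise, with $b=2/(\gamma\Delta)$, the second sum is at most $\int_0^\infty e^{-u}(1+bu)^d\,du$. Now use $1+bu\le(1+2bd)e^{u/(2d)}$.

(b) We have
$$p\,r_jr_l\le\sqrt{w_jw_l\phi_j\phi_l}=\sqrt{w_jw_l}\,e^{-t_{jl}^2/8}\,\phi\big(x-\tfrac{\mu_j+\mu_l}2\big).$$
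At $x=\frac{\mu_j+\mu_l}2+g$, both $|s_j|^2$ and $|s_l|^2$ are at most $1+2|g|^2+t_{jl}^2/2$. Integrate, and absorb the powers of $t_{jl}$ into the exponential.

(c) Put $u_l=|x-\mu_l|$. Since $|\eta_l\cdot s_l|\le2+u_l^2/4$, keeping only the $j$th term in the denominator of $r_l^\eta$ gives
$$r_l^\eta\le e^4\kappa\,e^{-u_l^2/4+3u_j^2/4}.$$
Thus $\sum_lr_l^\eta e^{u_l^2/8}\le e^4\kappa\Gamma e^{u_j^2}$. Jensen's inequality yields $\sum_lr_l^\eta u_l^2\le8(4+\log(\kappa\Gamma)+u_j^2)$, which proves the claim. ∎

## Appendix C. Proof of Lemma 10

*Pointwise bounds.* Let $\|u\|_\infty,\|u'\|_\infty\le1$, and put $h_l=u_l\cdot s_l$ and $h_l'=u_l'\cdot s_l$. Write $\langle h\rangle=\sum_lr_l^\eta h_l$. Then
$$\partial_ur_j^\eta=r_j^\eta(h_j-\langle h\rangle),$$
$$\partial_{u'}\partial_ur_j^\eta=r_j^\eta\big[(h_j-\langle h\rangle)(h_j'-\langle h'\rangle)-\langle hh'\rangle+\langle h\rangle\langle h'\rangle\big].$$
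For $\eta\in\mathcal N(\rho)$, Lemma 13(c) bounds these in modulus by $Cr_j^\eta S_j$ and $Cr_j^\eta S_j^2$. Integrating the first bound for $\log r_j^\eta$ gives $r_j^\eta\le r_je^{C\rho S_j}$.

Let $B_j^\eta(x)$ be the linear map $u\mapsto s_j\,\partial_ur_j^\eta$. Then $G_j'(\eta)=P[B_j^\eta]/w_j$, and the $j$th block row of $J$ is $\mathbb E_p[B_j^0]/w_j$. In the operator norm from $\|\cdot\|_\infty$ to $|\cdot|$, the bounds above imply
$$\sup_{\eta\in\mathcal N(\rho)}\|B_j^\eta-B_j^0\|\le Y_j:=C\min\big\{S_j^2,\ \rho\,r_je^{C\rho S_j}S_j^3\big\}.\tag{8}$$
The blocks of $B_j^0$ are $B^0_{jl}=r_j(1_{j=l}-r_l)s_js_l^{\mathsf T}$. The norm $\|B_j^0\|_1:=\sum_l\|B_{jl}^0\|_{\mathrm F}$ dominates the operator norm, and it is at most $Cr_jS_j^2$ by Lemma 13(c).

*Moments.* For nonnegative $\varphi$, we have $\mathbb E_p[r_j\varphi(S_j)]=w_j\,\mathbb E\varphi(\sigma+|g|)$. Since $\sigma^2\ge d$ and $\rho\sigma\le1$, we also have $\mathbb E(\sigma+|g|)^q\le(C\sigma\sqrt q)^q$, and $\mathbb Ee^{C\rho(\sigma+|g|)}$ is bounded by an absolute constant. By Cauchy–Schwarz,
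$$\mathbb E_pY_j\le Cw_j\rho\sigma^3 .$$
In the same way, each of the three random elements $r_js_j$, $Y_j$ and $B_j^0$ has $q$th moment at most $w_j\,q!\,(C\sigma^2)^q$. Here $B_j^0$ carries the norm $\|\cdot\|_1$. For $Y_j^q$, use the second entry of the minimum in (8) once and the first entry $q-1$ times.

*Expected deviations.* For $r_js_j$ and $Y_j$, the second moment bounds the expected deviation of the sample mean by $C\sigma^2\sqrt{w_j/n}$. For $B_j^0$ we treat each block separately. Lemma 13(b) for $l\ne j$, and $\mathbb E_p[r_j|s_j|^4]\le Cd^2w_j$ for $l=j$, give
$$\mathbb E\big\|P[B_j^0]-\mathbb E_pB_j^0\big\|_1\le\sum_l\sqrt{\frac{\mathbb E_p\|B_{jl}^0\|_{\mathrm F}^2}n}\le Cd\,\kappa\Gamma\sqrt{\frac{w_j}n}.$$

*Conclusion.* Apply Lemma 11 to these $3k$ random elements with $t=\log(3k/\delta)$, and note that $t/(nw_j)\le\varepsilon_n^2\le1$. With probability at least $1-\delta$, for every $j$,
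$$|G_j(0)-(1,0)|\le C\sigma^2\varepsilon_n,\qquad \frac{P[Y_j]}{w_j}\le C\sigma^3\rho+C\sigma^2\varepsilon_n,\qquad \frac{\|P[B_j^0]-\mathbb E_pB_j^0\|_1}{w_j}\le C\kappa\Gamma\sigma^2\varepsilon_n .$$
Together with (8), these inequalities prove the lemma. For $n=\infty$ all deviations vanish, and the pointwise bounds justify differentiation under the integral. ∎

## References

[1] S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.*, 2017.

[2] S. Chen and A. Moitra. Algorithmic foundations for the diffraction limit. *STOC*, 2021.

[3] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

[4] C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.

[5] A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, 1977.

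[6] M. Hockmann. Analysis of the sparse super resolution limit using the Cramér–Rao lower bound. Preprint, 2023.

[7] A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.*, 1936.

[8] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NeurIPS*, 2016.

[9] M. Kalra, M. Ferreira Da Costa and K. Lee. Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593, 2026.

[10] V. Komornik and P. Loreti. *Fourier Series in Control Theory*. Springer, 2005.

[11] S. Kunis, H. M. Möller, T. Peter and U. von der Ohe. Prony's method under an almost sharp multivariate Ingham inequality. arXiv:1705.11017, 2017.

[12] J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *COLT*, 2020.

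[13] J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: Splitting a single data point. *J. Amer. Statist. Assoc.*, 2025.

[14] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.

[15] I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 1986.

[16] M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer. A Fourier approach to mixture learning. arXiv:2210.02415, 2022.

[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] R. A. Redner and H. F. Walker. Mixture densities, maximum likelihood and the EM algorithm. *SIAM Review*, 1984.

[19] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

[20] N. Segol and B. Nadler. Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM. *Electron. J. Statist.*, 2021.

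[21] J. Wang, V. Charisopoulos and M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.

[22] J. Xu, D. Hsu and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.

[23] B. Yan, M. Yin and P. Sarkar. Convergence of gradient EM on multi-component mixture of Gaussians. *NeurIPS*, 2017.

[24] Y. Zhang, M. Zhou, W. Xu, M. Fazel and S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.

[25] R. Zhao, Y. Li and Y. Sun. Statistical convergence of the EM algorithm on Gaussian mixture models. *Electron. J. Statist.*, 2020.
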